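# The Approximation Threshold of Real-Time Stochastic Processing Networks with Multi-Unit Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real-time Stochastic Processing Network (SPN), jobs with unknown exponential processing times need several resources at once and must finish by the end of a frame. Each task requires a given rate of on-time completions. Hou and Singh characterized feasibility for one resource and for a class of two-resource systems. We ask how much of the feasible region of a general network can be recognized and attained efficiently, given the ability to compute a maximum-weight set of compatible jobs. Without deadlines, this ability yields the whole region.

We show that, when resources may have several units, the threshold is exactly $1-e^{1-e}\approx0.8206$, and that it is $1-\exp(1-e^s)$ if the system runs at speed $s$. A deterministic debt-based policy approaches this fraction; its analysis builds on recent work of Dütting, Feldman, and Molina. Our main result is the converse: every larger fraction is Unique-Games-hard, even when maximum-weight sets can be found in polynomial time. For single-unit resources, we place the threshold at speed one between $1-e^{1-e}$ and $1-e^{-2}\approx0.8647$. Under the same hardness assumption, we show that such systems need speed $\ln\ln(1/\delta)\pm O(1)$ to recover a fraction $1-\delta$ efficiently.

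## I. Introduction

Stochastic Processing Networks (SPNs) [2] describe communication, manufacturing, and service systems in which a job may hold several resources at the same time. When the goal is to keep queues stable, their control is well understood. It suffices to schedule, again and again, a compatible set of jobs of maximum weight, as shown by Tassiulas and Ephremides [3] and, for a broad class of SPNs, by Dai and Lin [4].

Hard deadlines call for a different theory. Hou, Borkar, and Kumar [5] developed one for a shared unreliable wireless channel. Hou and Singh [1] extended it to SPNs and posed two problems: to decide whether given requirements on on-time completions are feasible, and to find a policy that fulfills them. They solved both for one resource and for a class of two-resource systems, where scheduling a set of largest total debt is optimal. For general networks, the known optimal policies solve a stochastic control problem in every frame [6], [7]. In a slotted model with more general traffic, Tsanikidis and Ghaderi [8] showed that maximum-weight scheduling attains half of the feasible region, and that randomization improves on this.

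The strongest guarantee for exponential jobs comes from online matching. Dütting, Feldman, and Molina [9] recently proved that, under any downward-closed convex constraint, an online policy can process in expectation a fraction $1-e^{1-e}$ of the work of a scheduler that knows all processing times. This constant is optimal for that comparison [9], [10]. It measures the value of information, however, and feasibility is defined by online policies. So it does not limit how close an efficient policy can come to the best online policy. For related problems, the best online policy is known to be hard to approximate within some constant close to one [11], [12], or hard to evaluate exactly [13]. These results do not identify a threshold.

In this paper, we determine the threshold for both problems of [1] in general SPNs whose resources may have several units. Let

$$g(s):=1-\exp(1-e^s).$$

We first give a deterministic policy that, at speed $s$, attains any fraction below $g(s)$ of the feasible region. It needs only maximum-weight computations, and it yields a feasibility test with the same ratio. The constant $g(1)$ and the potential function in the analysis are due to [9]. Our addition is a maximum-weight rule that replaces their posterior expectations under arbitrary resource constraints.

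We then prove our main result: no fraction above $g(s)$ can be obtained efficiently. It is hard to distinguish systems in which every task can complete almost all of its jobs from systems in which, even at speed $s$, barely more than a fraction $g(s)$ of all jobs can be completed. Maximum-weight sets are easy to find in these systems. The difficulty lies in the *order* in which the sets should be used within a frame.

Hardness here means hardness under polynomial-time reductions from the gap problem of Khot's Unique Games Conjecture [14], abbreviated *UG-hard*. A proof of that conjecture has been announced [15]. With it, every UG-hardness statement below becomes NP-hardness. Our proofs do not use [15].

The exact threshold uses resources with several units. In the model of [1], every resource has one unit, and there we do not determine the constant. We prove that it lies between $g(1)$ and $1-e^{-2}$. We also determine the required speed up to an additive constant. In particular, no constant speedup lets an efficient policy fulfill all feasible systems, even in that model.

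Section II gives the model. Section III presents the policy and the test. Section IV develops a reduction method from ordering problems to SPNs, and Section V applies it to obtain the hardness results. Section VI concludes.

## II. System Model

We use the model of [1], except that a resource may have several units. There is a set $N$ of *tasks* and a set $L$ of *resources*. Each resource has a positive integer number of identical units. While it is being processed, a job of task $n$ holds one unit of every resource in $L(n)\subseteq L$. A set of tasks is *schedulable* if there are enough units to process one job of each simultaneously. The system has *unit capacities* if every resource has one unit. Preemption is allowed.

Time is divided into frames of length $T$. At the start of a frame, each task in some set $S\subseteq N$ generates one job. The set $S$ is a function of the state of an irreducible finite Markov chain, which is given explicitly. We write $r(S)$ for its stationary distribution and put $r_n:=\sum_{S\ni n}r(S)$. Traffic that is i.i.d. across frames is a special case. Jobs that are unfinished at the end of their frame expire.

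Processing times are independent, and those of task $n$ are exponential with rate $\lambda_n$. A policy may be randomized, and its choice at time $t$ depends only on what it has observed before $t$. Thus a job of task $n$ completes with intensity $\lambda_n$ whenever it is being processed. In particular, its probability of completion is $\lambda_n$ times its expected time in process. Running at *speed* $s$ multiplies every $\lambda_n$ by $s$. Equivalently, it lengthens the frame to $sT$.

**Definition 1.** Let $e_n(k)$ indicate that task $n$ completes a job in frame $k$. A policy *fulfills* a vector $q\ge0$ if, almost surely, the *timely-throughput* $\liminf_{K\to\infty}\frac1K\sum_{k\le K}e_n(k)$ is at least $q_n$ for all $n$. The vector is *feasible at speed $s$* if some policy fulfills it at that speed.

**Definition 2.** An *$\alpha$-oracle* takes nonnegative weights on the tasks and returns a schedulable set whose weight is at least $\alpha$ times the maximum.

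**Definition 3.** A *feasibility test with ratio $\rho$ at speed $s$* accepts $q$ if $q$ is feasible at speed $1$, and rejects $q$ if $\rho q$ is infeasible at speed $s$. A randomized test may err with probability $1/3$.

We treat $s$, $\alpha$, and $\rho$ as constants. As time is continuous, our algorithms count operations on real numbers and random draws at unit cost. We write $q_{\min}$ for the smallest positive entry of $q$.

Feasibility reduces to single frames in the usual way. Let $Q_s(S)$ be the set of vectors of completion probabilities that can be attained at speed $s$ in one frame with job set $S$. This set is closed under mixtures, because policies may randomize.

**Lemma 1.** *Every vector $\sum_Sr(S)z_S$ with $z_S\in Q_s(S)$ is feasible at speed $s$. Every vector that is feasible at speed $s$ is dominated by such a sum with each $z_S$ in the closure of $Q_s(S)$.*

*Proof.* For the first claim, run the policy that attains $z_S$ whenever the job set is $S$, and apply the strong law of large numbers.

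For the second, fix a policy that fulfills $q$. Its expected average completion vector over $K$ frames has the form $\sum_Sr_K(S)z_{K,S}$, where $z_{K,S}\in Q_s(S)$ and $r_K(S)\to r(S)$. Apply Fatou's lemma and pass to a convergent subsequence. ∎

## III. Scheduling Policy and Feasibility Test for General Systems

The policy of [1] schedules a set of largest total debt. We discount each debt according to the service that the job has already received in the current frame. The discount is strong early in the frame and vanishes at the deadline.

Fix a speed $s$, an $\alpha$-oracle, and a number $\sigma$ with $0<\sigma<\alpha s$. At time $t\in[0,T]$ of a frame, let $u_n(t)$ be $s\lambda_n$ times the time for which the job of task $n$ has been processed. The job completes when $u_n$ reaches an exponential variable $Z_n$ of mean $1$. Put

$$\beta(t):=e^{\sigma(1-t/T)}-1.$$

**Definition 4.** For a requirement $q'\in[0,1]^N$, the *debt* of task $n$ in frame $k$ is $d_n(k):=(k-1)q'_n-\sum_{j<k}e_n(j)$. The *Largest Discounted Debt First* policy gives an unfinished job of task $n$ the weight

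$$d_n(k)^+\,\lambda_n\,e^{-\beta(t)u_n(t)},\tag{1}$$

where $x^+:=\max\{x,0\}$. At all times, it processes a schedulable set of unfinished jobs whose weight is at least $\sigma/s$ times the maximum.

Few oracle calls are needed. Define $\delta>0$ by $\alpha\exp(-2e^\sigma\delta)=\sigma/s$. After a call at which $\max_nu_n=U$, call the oracle again as soon as a job completes, some $u_n$ has grown by $\delta$, or $\sigma t/T$ has grown by $\delta/(1+U)$. Between calls, each product $\beta u_n$ moves by at most $e^\sigma\delta$, so the chosen set keeps the required weight. The number of calls in a frame is at most

$$1+|N|+\frac1\delta\sum_nZ_n+\frac\sigma\delta\Big(1+\max_nZ_n\Big),$$

which has expectation $O(|N|)$.

We first analyze one frame, using the potential function of [9].

**Lemma 2.** *Consider a frame with job set $S$, and put any numbers $d_n\ge0$ in place of $d_n(k)^+$ in (1). Let $P_n$ be the probability that the policy completes job $n$. Then $\sum_nd_nP_n\ge g(\sigma)\sum_nd_nz_n$ for every $z\in Q_1(S)$.*

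*Proof.* Rescale time so that $T=\sigma$. Define

$$\Phi(t,u):=1-e^{-(1+u)\beta(t)},\qquad\psi(t,u):=(1+\beta(t))\,e^{-(1+u)\beta(t)}.$$

Since $\beta'=-(1+\beta)$, we have

$$\partial_u\Phi+1-\Phi=\psi,\qquad\partial_t\Phi=-(1+u)\psi.$$

Also $\Phi(0,0)=g(\sigma)$ and $\Phi(\sigma,u)=0$.

For $n\in S$, let $\psi_n(t)$ equal $\psi(t,u_n(t))$ while job $n$ is unfinished, and $0$ afterwards. Put $\Psi_n:=\int_0^\sigma\psi_n\,dt$. Then

$$\Psi_n\le\int_0^\sigma\psi(t,0)\,dt=g(\sigma).\tag{2}$$

Consider the process that equals $\Phi(t,u_n(t))$ until job $n$ completes, and $1$ afterwards. Its jump has intensity $du_n$, so

$$P_n=g(\sigma)+E\int\psi_n\,du_n-E\int(1+u_n)\psi_n\,dt.$$

While the job is unfinished, the conditional mean of $Z_n$ given the history is $1+u_n$. The last expectation is therefore $E[Z_n\Psi_n]$. Since $E[Z_n]=1$,

$$P_n=E\big[(g(\sigma)-\Psi_n)Z_n\big]+E\int\psi_n\,du_n.\tag{3}$$

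Now run the speed-one policy that attains $z$ on the same variables $Z_n$. Let $Y_n$ be $\lambda_n$ times the time that it spends on job $n$. Then $Y_n\le Z_n$ and $E[Y_n]=z_n$. Moreover, the vector $(Y_n/(\lambda_n\sigma))_n$ is an average of indicator vectors of schedulable sets.

At each time, the weights (1) are proportional to $d_n\lambda_n\psi_n$. For the latter weights, the maximum weight of a schedulable set is at least $\sum_nd_n\psi_nY_n/\sigma$. Our policy obtains a fraction $\sigma/s$ of this, and $du_n=s\lambda_n\,dt$ for each job that it processes. Hence, on every sample path,

$$\sum_nd_n\int\psi_n\,du_n\ge\sum_nd_n\Psi_nY_n.$$

Together with (2) and (3), this gives

$$\sum_nd_nP_n\ge E\sum_nd_n\big[(g(\sigma)-\Psi_n)Z_n+\Psi_nY_n\big]\ge g(\sigma)\sum_nd_nz_n.\qquad∎$$

The passage to many frames is a standard drift argument, as in [6].

**Theorem 1.** *Let $0<\sigma<\alpha s$. If $q$ is feasible at speed $1$, then Largest Discounted Debt First, run at speed $s$ with requirement $q'=g(\sigma)q$, fulfills $q'$. It makes an expected $O(|N|)$ calls to an $\alpha$-oracle per frame.*

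*Proof.* By Lemma 1, $q\le\bar z:=\sum_Sr(S)z_S$, with each $z_S$ in the closure of $Q_1(S)$. Let $S_k$ be the job set of frame $k$. Each debt changes by at most $1$ per frame, so Lemma 2 gives

$$E\|d(k+1)^+\|^2-E\|d(k)^+\|^2\le|N|+2g(\sigma)\,E\big[d(k)^+\cdot(\bar z-z_{S_k})\big].$$

For i.i.d. traffic the last expectation vanishes, and

$$E\|d(K+1)^+\|^2\le K|N|.\tag{4}$$

For a general chain $X_k$, the Poisson equation provides a function $f$ with $\bar z-z_{S_k}=f(X_k)-E[f(X_{k+1})\mid X_k]$. Summation by parts, together with the bounded increments of $d$, then gives $E\|d(K)^+\|^2=O(K)$.

It follows that $\sum_jE\|d(j^2)^+/j^2\|^2<\infty$. Thus $d(K)^+/K\to0$ almost surely along the squares. Bounded increments extend this to all $K$, which means that $q'$ is fulfilled. ∎

**Theorem 2.** *For every $\rho<g(\alpha s)$, there is a randomized feasibility test with ratio $\rho$ at speed $s$. It uses an $\alpha$-oracle and runs in expected time polynomial in the input size and $1/q_{\min}$.*

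*Proof.* We may assume that $q\in[0,1]^N$. Choose $\sigma<\alpha s$ with $g(\sigma)>\rho$. Put $\gamma:=(g(\sigma)-\rho)q_{\min}/2$ and $K:=\lceil3|N|/\gamma^2\rceil$. Simulate the policy of Theorem 1 for $K$ frames, drawing the job sets independently from $r(\cdot)$. Accept if every final debt is at most $\gamma K$.

If $q$ is feasible at speed $1$, then (4) bounds the probability of rejection by $1/3$.

Suppose that $\rho q$ is infeasible at speed $s$. Let $\hat z$ be the average of the vectors $e(k)$. Let $\tilde z$ be the average of their conditional expectations given the preceding frames. By Lemma 1, $\tilde z$ is always feasible at speed $s$, so $\tilde z_n<\rho q_n$ for some $n$. Acceptance then forces $\hat z_n-\tilde z_n>\gamma$. Martingale differences are orthogonal, so $E\|\hat z-\tilde z\|^2\le|N|/K$. Hence the probability of acceptance is at most $1/3$. ∎

## IV. A Reduction Method from Ordering Problems

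We now build systems out of many copies of one fixed gadget. A gadget has several modes of service. It performs well if the modes come in the right order, and poorly if they are evenly interleaved. All copies are driven by one sequence of global configurations. It will be hard to tell whether some sequence gives almost every copy the right order, or every sequence interleaves the modes.

**Definition 5.** A *gadget* consists of $m$ jobs with independent exponential processing times of mean $1$, a rational duration $\Delta>0$, and *modes* $(A_j,c_j)$ for $j=1,\dots,J$, where $J\ge2$. The sets $A_j$ cover $[m]:=\{1,\dots,m\}$, and the $c_j$ are positive integers. Mode $j$ allows any set of at most $c_j$ jobs of $A_j$ to be processed.

The gadget is *$\eta$-complete* if, when the modes are offered in the order $1,\dots,J$ for time $\Delta$ each, some policy completes each job with probability at least $1-\eta$.

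To measure the performance under interleaving, define

$$\mu(k):=\Delta\max_{|S|=k}\sum_{j=1}^J\min\{|S\cap A_j|,c_j\},\qquad H(k):=\sum_{i=k+1}^m\frac1{\mu(i)}.$$

If all modes are spread evenly over one unit of time, then $\mu(k)$ bounds the completion rate while $k$ jobs remain. So $H(k)$ is a lower bound on the mean time needed to get down to $k$ jobs. The function $\mu$ is nondecreasing and $\mu(1)\ge\Delta$. Consequently, for $1\le k\le m$ and $0\le k'\le m$,

$$H(k')\ge H(k)+\frac{k-k'}{\mu(k)}.\tag{5}$$

### A. Ordered and interleaved tuples

We will use the following estimate twice.

**Lemma 3.** *Let $f_1,\dots,f_R:[0,t_1]\to[0,C]$ be independent random nondecreasing functions that vanish at $0$. Let $\bar f$ be their average, and suppose that $h:=E\bar f$ is continuous. If $W$ is a positive integer and $R\ge CW^3$, then*

$$E\|\bar f-h\|_\infty\le\frac{1+2h(t_1)}W.$$

*Proof.* Cut $[0,t_1]$ into $W$ intervals, on each of which $h$ grows by $h(t_1)/W$. At each of the $W$ right endpoints, the variance of $\bar f$ is at most $Ch(t_1)/R\le h(t_1)/W^3$. So the largest deviation at an endpoint has mean at most $\sqrt{h(t_1)}/W$. By monotonicity, the deviation elsewhere exceeds it by at most $h(t_1)/W$. ∎

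Our source of hardness is the main theorem of Guruswami, Håstad, Manokaran, Raghavendra, and Charikar [16]. Fix an integer $B$ and a payoff function from the orderings of $[B]$ to $[0,1]$, with maximum $P_{\max}$ and mean $P_{\rm avg}$. An instance is a distribution on $B$-tuples of distinct variables. An ordering of the variables orders the positions of each tuple, and its *value* is the expected payoff. Their theorem states:

> *For every $\epsilon>0$, it is UG-hard to distinguish instances with an ordering of value at least $P_{\max}-\epsilon$ from instances in which every ordering has value at most $P_{\rm avg}+\epsilon$.*

When $J$ divides $B$, we cut the positions $1,\dots,B$ into $J$ consecutive *classes* of equal size. Given a function $G_v$ for each variable $v$ and a tuple $\omega$, let $G_{\omega,j}$ be the average of $G_{\omega_i}$ over the positions $i$ of class $j$.

**Lemma 4.** *Fix $J\ge2$, a multiple $B_0$ of $J$, and $\xi>0$. There is a multiple $B$ of $B_0$ for which the following problem is UG-hard. The input is a list $\Omega$ of $B$-tuples of distinct variables from a set $V$. For uniformly random $\omega\in\Omega$ and $i\in[B]$, and for all $v\neq v'$, it satisfies*

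$$\Pr[\omega_i=v]\le\frac{1+\xi}{|V|},\qquad\Pr[v,v'\in\omega]\le\frac{\xi}{B^2|V|}.\tag{6}$$

*The task is to distinguish two cases.*

- ***Ordered:** under some ordering of $V$, at least a fraction $1-\xi$ of the tuples are increasing.*
- ***Interleaved:** for every $t_1$ and all continuous nondecreasing functions $G_v:[0,t_1]\to[0,1]$ that vanish at $0$,*

$$E_\omega\max_{j,j'}\|G_{\omega,j}-G_{\omega,j'}\|_\infty\le\xi.\tag{7}$$

*Proof.* Let $\epsilon$ be the reciprocal of a large integer. In this proof, the constants in $O(\cdot)$ depend only on $J$. Take a multiple $B$ of $B_0$ with $B/J\ge\epsilon^{-3}$.

For an ordering $\pi$ of $[B]$, consider the fraction of each class that lies in an initial segment of $\pi$. Let $\operatorname{disc}(\pi)$ be the largest difference between two of these fractions, over all initial segments. We use the payoff

$$\tfrac12\big(\mathbf 1\{\pi\text{ is the identity}\}+\operatorname{disc}(\pi)\big).$$

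The identity has payoff $1$, and every other ordering has payoff at most $1/2$. Generate a random ordering from independent uniform numbers, and apply Lemma 3 to the empirical distribution function of each class. This shows that $P_{\rm avg}=O(\epsilon)$. By [16], it is UG-hard to distinguish the following cases.

(a) Some ordering makes all but a fraction $O(\epsilon)$ of the tuples increasing.

(b) Under every ordering, the mean of $\operatorname{disc}$ is $O(\epsilon)$.

We next arrange (6). Let $V_0$ be the set of variables that occur. Put $p_v:=\Pr[\omega_i=v]$, $K:=|V_0|/\epsilon$, and $\nu:=B^3/\epsilon$. Replace $v$ by $\nu\lceil Kp_v\rceil$ copies, and replace each entry of a random tuple by an independent uniform copy.

Case (a) is preserved by keeping the copies of each variable together. Case (b) is also preserved. Indeed, given an ordering of the copies, selecting one random copy of each variable gives a random ordering of $V_0$ with the same mean discrepancy.

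The new variable set has size $|V|\le(1+\epsilon)\nu K$. The two probabilities in (6) are now at most $1/(\nu K)$ and $B/(\nu^2K)$. Form $\Omega$ by listing each tuple of probability $p$ exactly $\lfloor p|V|^B/\epsilon\rfloor$ times. This multiplies each probability by at most $1/(1-\epsilon)$. So (a) and (b) persist, (6) holds for small $\epsilon$, and $\Omega$ has polynomial length.

It remains to derive (7) from (b). Draw independent $X_v\in[0,t_1]\cup\{\infty\}$ with $\Pr[X_v\le t]=G_v(t)$, and order $V$ by these values, breaking ties arbitrarily. For each tuple and each $t$, the positions with $X_{\omega_i}\le t$ form an initial segment. So the empirical distribution functions of any two classes differ by at most the discrepancy of the tuple. By Lemma 3, the one for class $j$ is within $3\epsilon$ of $G_{\omega,j}$ in expected supremum norm. The left side of (7) is therefore $O(\epsilon)$. Choosing $\epsilon$ small enough completes the proof. ∎

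### B. Block systems

Fix an $\eta$-complete gadget with $\eta>0$, a speed $s$, and an integer $k\in[m]$ with $H(k)>s$. Let $W\ge2$ be an integer, to be chosen later in terms of the gadget, $s$, and $k$ only. Put

$$C_\ell:=W^{4\ell},\qquad R_\ell:=W^{4\ell+3},\qquad\xi:=\min\{\eta/2,\ W^{-4W-1}\}.$$

Let $B$ be given by Lemma 4 with $B_0=JR_W$. All of these numbers are constants.

A *block* of level $\ell\in[W]$ consists of $m$ tasks and a list of $JR_\ell$ distinct variables. The tasks correspond to the jobs of the gadget, and each has rate $\Delta/R_\ell$. The first $R_\ell$ variables of the list are assigned mode $1$, the next $R_\ell$ are assigned mode $2$, and so on.

Consider any collection of blocks. A variable $v$ *allows* a set $I$ of tasks if every block that meets $I$ has $v$ in its list, and the mode of $v$ in that block allows the part of $I$ in the block. The variables thus act as the global configurations.

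**Lemma 5.** *For any collection of blocks, one can construct in polynomial time resources with at most $Bm$ units each, such that a set is schedulable if and only if some variable allows it.*

*If all $c_j=1$, one can instead construct resources with unit capacities, such that every allowed set is schedulable and the following holds. For each schedulable set $I$ that no variable allows, there are at most $B^2$ pairs of distinct variables such that every block meeting $I$ contains one of these pairs.*

*In both cases, a $1$-oracle runs in polynomial time.*

*Proof.* Suppose that no variable allows $I$, and pick a task in $I$. Only the variables of its block, of which there are at most $B$, can allow this task. For each of them, the part of $I$ in some block witnesses that it does not allow $I$. Hence every minimal set $X$ that no variable allows has $2\le|X|\le Bm+1$. For each such $X$, create a resource with $|X|-1$ units that is required by exactly the tasks in $X$. The oracle tries each variable and takes the heaviest allowed set in each of its blocks.

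Now let all $c_j=1$. For a task $n$, let $D(n)$ be the set of variables of its block whose mode contains $n$. Then $1\le|D(n)|\le B$. Give a pair of tasks its own single-unit resource if the two tasks lie in the same block, or if their sets $D(\cdot)$ are disjoint. Every allowed set is then schedulable.

Let $I$ be schedulable but not allowed by any variable. Then the sets $D(n)$, $n\in I$, intersect pairwise but have no common element. Fix $n_0\in I$. For each $v\in D(n_0)$, pick $n_v\in I$ with $v\notin D(n_v)$. Every $D(n)$ with $n\in I$ contains some $v\in D(n_0)$ and some $v'\in D(n_v)$. This gives the required pairs.

For the oracle, we use an argument of [18]. Let $\mathcal D$ be the family of all sets $D(n)$. For $\mathcal G\subseteq\mathcal D$, let $\mathcal G^*$ consist of the members of $\mathcal D$ that meet every member of $\mathcal G$. A maximal pairwise intersecting family $\mathcal F\subseteq\mathcal D$ satisfies $\mathcal F^*=\mathcal F$. Take a minimal $\mathcal G\subseteq\mathcal F$ with $\mathcal G^*=\mathcal F$. For each member of $\mathcal G$, some set in $\mathcal D$ misses that member and meets all the others.

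Bollobás [17] proved that there are at most $\binom{2B}{B}$ pairs $(X_i,Y_i)$ of sets of size at most $B$ such that $X_i\cap Y_j=\emptyset$ exactly when $i=j$. Hence $|\mathcal G|\le\binom{2B}B$. The oracle enumerates all families $\mathcal G$ of at most this size for which $\mathcal G^*$ is pairwise intersecting. For each, it takes from every block the heaviest task $n$ with $D(n)\in\mathcal G^*$, if there is one. It returns the best set found. ∎

Given an instance $(V,\Omega)$ of Lemma 4, we define its *block system* as follows. The frame length is $T:=|V|$. For each level $\ell$, cut $[B]$ into $JR_\ell$ consecutive intervals of equal length. For each $\omega\in\Omega$ and each way of choosing one position from every interval, create a block of level $\ell$. Its list consists of the chosen entries of $\omega$, in order. Finally, replicate the blocks of each level a constant number of times, so that all levels have the same number $M$ of blocks. The resources are given by either construction of Lemma 5.

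In the next two lemmas, we consider one frame in which every task of the block system has a job.

**Lemma 6.** *In the ordered case, there is a policy at speed $1$ such that, in at least a fraction $1-\xi$ of the blocks of each level, every job is completed with probability at least $1-\eta$.*

*Proof.* Give one unit of time to each variable, following the good ordering. A block that comes from an increasing tuple is offered the modes $1,\dots,J$ in order, each for time $R_\ell$ at rate $\Delta/R_\ell$. Run the policy of the gadget in each such block, pausing it while the current variable is not in the block's list. The current variable allows the union of the sets processed. ∎

The interleaved case needs more care. A policy may react to completions, return to a variable many times, and divide its time unevenly among the variables. The levels control the last possibility: time beyond a variable's fair share can be of real use at only one level.

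**Lemma 7.** *If $W$ is large enough, then in the interleaved case every policy at speed $s$ completes in expectation at most a fraction $1-k/m$ of the jobs.*

*Proof.* We work at speed $1$ on the interval $[0,sT]$. The constants in $O(\cdot)$ depend only on the gadget and $s$.

Let $\theta(t)$ be the first variable, in some fixed order, that allows the set processed at time $t$. If there is none, call $t$ *exceptional*. This can happen only in the construction with unit capacities. Let $F_v(t)$ be the amount of time in $[0,t]$ at which $\theta=v$, and put $\tau_v:=F_v(sT)$. Then $\sum_v\tau_v\le sT$. By (6), a uniformly random variable of a uniformly random block of any given level equals $v$ with probability at most $(1+\xi)/T\le2/T$.

Let $S_b(t)$ be the set of unfinished jobs of block $b$. The quantity $H(|S_b|)$ starts at $0$, and each completion raises it by $1/\mu(|S_b|)\le1/\Delta$. We bound its expected final value, averaged over all blocks.

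Let $b$ have level $\ell$. At a non-exceptional time $t$, the block can be served only if $v=\theta(t)$ is in its list. Call such a time *early* for $b$ if $F_v(t)\le C_\ell$, *middle* if $C_\ell<F_v(t)\le C_{\ell+1}$, and *late* otherwise. The type of a time is determined by the history before it. So, for each type, we may replace the expected increase of $H(|S_b|)$ by the expected integral of its intensity. This intensity never exceeds $m/R_\ell$.

All bounds below hold for each realization of the schedule. They therefore apply to adaptive policies.

*Exceptional times.* By Lemma 5 and (6), at most a fraction $\xi/T$ of the blocks are served at such a time. The average contribution is at most $ms\xi=O(1/W)$.

*Late times.* At most $sT/C_{\ell+1}$ variables have $\tau_v>C_{\ell+1}$. The fraction of the blocks of level $\ell$ that contain one of them is at most $2JsR_\ell/C_{\ell+1}=2Js/W$. Each such block contributes at most $H(0)$, and the others contribute nothing. The average contribution is $O(1/W)$.

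*Middle times.* The average contribution of a block of level $\ell$ is at most

$$\frac{2mJ}T\sum_v\big(\min\{\tau_v,C_{\ell+1}\}-\min\{\tau_v,C_\ell\}\big).$$

These terms telescope over $\ell$. Their average over the $W$ levels is at most $2mJs/W$.

*Early times.* Let $a_{b,j}(t)$ be the average of $\min\{F_v(t),C_\ell\}$ over the $R_\ell$ variables of mode $j$ in $b$. Put

$$a_b:=\frac1J\sum_ja_{b,j},\qquad\delta_b:=\max_{j,j'}\|a_{b,j}-a_{b,j'}\|_\infty.$$

The integrated intensity is at most

$$\sum_j\int f_j(S_b(t))\,da_{b,j}(t),\qquad\text{where }f_j(S):=\frac{\Delta\min\{|S\cap A_j|,c_j\}}{\mu(|S|)}$$

and $f_j(\emptyset):=0$. By the definition of $\mu$, we have $\sum_jf_j(S)\le1$. The set $S_b$ is constant and nonempty on at most $m$ intervals. On each of them, the increment of $a_{b,j}$ exceeds that of $a_b$ by at most $2\delta_b$. Hence the integrated intensity is at most

$$a_b(sT)+2m\delta_b.\tag{8}$$

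The average of $a_b(sT)$ over the blocks is at most $(1+\xi)s$.

To bound $\delta_b$, let $\bar a_{\omega,j}(t)$ be the average of $\min\{F_{\omega_i}(t),C_\ell\}$ over all positions $i$ of class $j$. Applying (7) to $G_v=\min\{F_v,C_\ell\}/C_\ell$ gives

$$E_\omega\max_{j,j'}\|\bar a_{\omega,j}-\bar a_{\omega,j'}\|_\infty\le C_\ell\,\xi\le1/W.$$

Now fix $\omega$, and let $b$ be a uniformly random block of level $\ell$ that comes from $\omega$. Then $a_{b,j}$ is an average of $R_\ell=C_\ell W^3$ independent functions with values in $[0,C_\ell]$, and its mean is $\bar a_{\omega,j}$. By Lemma 3,

$$E_b\|a_{b,j}-\bar a_{\omega,j}\|_\infty\le\big(1+2\bar a_{\omega,j}(sT)\big)/W.$$

Since $\sum_jE_\omega\bar a_{\omega,j}(sT)\le2Js$, the triangle inequality shows that the average of $\delta_b$ is $O(1/W)$. So the average of (8) is at most $s+O(1/W)$.

Adding the four contributions, the average of $E\,H(|S_b(sT)|)$ over all blocks is at most $s+O(1/W)$. Choose $W$ so that this is less than $H(k)$. By (5), the average of $E|S_b(sT)|$ then exceeds $k$. ∎

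### C. From total throughput to feasibility

Lemma 6 does not tell us which blocks are served well, so it does not yet give an explicit feasible vector. We use the traffic to make every task play all roles almost equally often.

**Definition 6.** The problem $\mathrm{Gap}(s,\epsilon,\rho)$ is to distinguish two kinds of systems with i.i.d. traffic.

- **Yes:** the vector $((1-\epsilon)r_n)_{n\in N}$ is feasible at speed $1$.
- **No:** at speed $s$, whichever job set a frame receives, every policy completes in expectation at most a fraction $\rho$ of those jobs.

We call a class of systems *tame* if it has a polynomial-time $1$-oracle, the numbers of units are bounded by a constant, and all $1/r_n$ are polynomially bounded.

**Theorem 3.** *Suppose that an $\eta$-complete gadget, with $\eta>0$, satisfies $H(k)>s$ for some $k\in[m]$. Then $\mathrm{Gap}(s,2\eta,1-k/m)$ is UG-hard on a tame class of systems. If all $c_j=1$, these systems can be taken to have unit capacities.*

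*Proof.* Start from the block system of an instance $(V,\Omega)$, and number the blocks of each level by $\mathbb Z_M$. Choose a prime $p\ge|V|^2/\xi$ of polynomial size, and identify $V$ with a subset of $\mathbb F_p$.

We build a *host* system whose variables are the elements of $\mathbb F_p$. It has a block $(\ell,f,x)$ for each level $\ell$, each list $f$ of $JR_\ell$ distinct field elements, and each $x\in\mathbb Z_M$. Its frame length is $|V|$, and its resources are given by Lemma 5.

In each frame, draw a uniform polynomial $h$ of degree at most $B+1$ over $\mathbb F_p$ and a uniform shift $y\in\mathbb Z_M$. If $h$ is not injective on $V$, no jobs are generated. Otherwise, map block number $x$ of level $\ell$, with list $b$, to the host block $(\ell,h(b),x+y)$. Exactly the tasks of the image blocks generate jobs.

The host has polynomial size, and there are $Mp^{B+2}$ equally likely traffic states. In every nonempty frame, the jobs that are present form an isomorphic copy of the block system. By Lemma 7, an interleaved instance therefore gives a No system.

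Next, fix a host block $(\ell,f,x')$ and an original block of level $\ell$, with list $b$. The values of $h$ at any $B+2$ points are independent and uniform. So $h(b)=f$ has probability $p^{-JR_\ell}$. Given this event, any two variables collide with probability at most $1/p$, and so $h$ is injective on $V$ with probability at least $1-\xi$. Hence the original block is mapped to the host block with probability between

$$\frac{1-\xi}{Mp^{JR_\ell}}\qquad\text{and}\qquad\frac1{Mp^{JR_\ell}}.$$

In particular, every $1/r_n$ is polynomially bounded, and the class is tame. For different original blocks these events are disjoint, as they require different shifts.

In the ordered case, run the policy of Lemma 6 on the copy that is present. If the job set does not determine $(h,y)$, the policy samples this pair from its conditional distribution. Given that a host block is present, it is the image of a well-served block with probability at least $1-\xi/(1-\xi)\ge1-\eta$. So each task $n$ completes a job in a frame with probability at least $(1-\eta)^2r_n\ge(1-2\eta)r_n$. By Lemma 1, the host is a Yes system. ∎

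## V. Approximation Thresholds

It remains to choose gadgets. We use the following comparison with a Riemann sum. Suppose that $m\to\infty$ and that $\mu(i)/m\le\varphi(i/m)+o(1)$ uniformly in $i$, where $\varphi$ is continuous and positive on $(0,1]$. Then, for fixed $x\in(0,1)$,

$$H(\lceil xm\rceil)\ge\int_x^1\frac{dz}{\varphi(z)}-o(1).\tag{9}$$

Our first gadget is a pool of servers that shrinks at the same pace as the set of unfinished jobs.

**Theorem 4.** *For all $s>0$ and $\epsilon\in(0,1)$, the problem $\mathrm{Gap}(s,\epsilon,g(s)+\epsilon)$ is UG-hard on a tame class of systems with multi-unit resources.*

*Proof.* Choose $x>0$ with $1-g(s)-\epsilon\le x<1-g(s)$. Then $\ln(1+\ln(1/x))>s$. So there is a rational $\Delta>0$ with

$$\ln\Big(1+\frac{\ln(1/x)}{1+\Delta}\Big)>s.\tag{10}$$

Put $\eta:=\epsilon/2$, and choose $J\ge2$ with $e^{-J\Delta}\le\eta/2$. For large $m$, take the modes

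$$A_j:=[m],\qquad c_j:=\big\lceil me^{-(j-1)\Delta}+m^{2/3}\big\rceil.$$

The number of jobs longer than $(j-1)\Delta$ is binomial with mean $me^{-(j-1)\Delta}$. By Chebyshev's inequality, with probability at least $1-Jm^{-1/3}$ it is at most $c_j$ for every $j$. On this event, all unfinished jobs can be processed at all times, and every job of length at most $J\Delta$ completes. The gadget is therefore $\eta$-complete for large $m$.

For $z=i/m$, we have

$$\frac{\mu(i)}m\le\Delta z+\int_0^\infty\min\{z,e^{-u}\}\,du+o(1)=z\Big(1+\Delta+\ln\frac1z\Big)+o(1).$$

With this function $\varphi$, the integral in (9) equals the left side of (10). Hence $H(\lceil xm\rceil)>s$ for large $m$. Theorem 3 applies, and $1-\lceil xm\rceil/m\le g(s)+\epsilon$. ∎

For unit capacities, each mode may process only one job. The first gadget below is the scheduling counterpart of a matching instance of Manshadi, Oveis Gharan, and Saberi [19].

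**Theorem 5.** *There is an absolute constant $s_0$ such that, for all $s>0$ and $\epsilon\in(0,1)$, each of the problems*

$$\mathrm{Gap}(1,\epsilon,1-e^{-2}+\epsilon)\qquad\text{and}\qquad\mathrm{Gap}(s,\epsilon,g(s+s_0))$$

*is UG-hard on a tame class of systems with unit capacities.*

*Proof.* Both gadgets have $\Delta=1$ and all $c_j=1$. Put $\eta:=\epsilon/2$.

For the first problem, take the modes $A_j=\{j\}$ for $j\in[m]$, followed by $m':=\lceil m/e+m^{2/3}\rceil$ modes with $A_j=[m]$. The work that remains after the first $m$ modes has mean $m/e$ and variance at most $m$. So all jobs complete with probability at least $1-m^{-1/3}$, and the gadget is $\eta$-complete for large $m$.

Here $\mu(i)=i+m'$, so we may take $\varphi(z)=z+1/e$. The integral in (9) is $\ln\frac{1+1/e}{x+1/e}$, which exceeds $1$ for every $x<e^{-2}$. Theorem 3 gives the first claim.

For the second problem, put

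$$k_i:=\Big\lceil\frac{e^i}{13(i+1)^2}\Big\rceil,\qquad i\ge0.$$

The jobs are the points of the grid $[k_0]\times\dots\times[k_{\kappa-1}]$, where $\kappa$ is large. The modes come in stages $i=0,\dots,\kappa-1$. Stage $i$ has one mode for each line of the grid in direction $i$. In each mode, the policy processes a job if it is the only unfinished job on the line, and otherwise idles.

By symmetry, all jobs have the same probability $x_i$ of being unfinished before stage $i$. For a given job, this event depends only on the jobs that agree with it in the coordinates $i,\dots,\kappa-1$. These events are therefore independent along a line in direction $i$. Hence

$$x_{i+1}\le x_i\big(e^{-1}+(k_i-1)x_i\big).$$

Since $e^2\pi^2/78<1$, induction on $i$ gives

$$x_i\le e^{-i}\prod_{j=1}^{i}\Big(1+\frac{e^2}{13j^2}\Big)\le e^{1-i}.$$

So the gadget is $\eta$-complete for large $\kappa$. Also, $m\to\infty$ as $\kappa\to\infty$.

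A set of $zm$ jobs meets at most $m\min\{z,1/k_i\}$ lines in direction $i$. Put $y:=\ln(1/z)$ and $i_0:=\lceil y+2\ln(1+y)\rceil$. Then

$$\frac{\mu(zm)}m\le i_0z+13\sum_{i\ge i_0}(i+1)^2e^{-i}.$$

The sum is $O((i_0+1)^2e^{-i_0})=O(z)$, with absolute constants. So we may take $\varphi(z)=z(1+y+2\ln(1+y)+C)$ for an absolute constant $C$.

Put $s_0:=C+3$ and $x:=1-g(s+s_0)$. Then $Y:=\ln(1/x)$ satisfies $\ln(1+Y)=s+s_0$. The integral in (9) is

$$\int_0^Y\frac{dy}{1+y+2\ln(1+y)+C}\ \ge\ \ln(1+Y)-\int_0^\infty\frac{2\ln(1+y)+C}{(1+y)^2}\,dy\ =\ s+1.$$

Thus $H(\lceil xm\rceil)>s$ for large $\kappa$, and Theorem 3 gives the second claim. ∎

We can now state the thresholds for feasibility.

**Corollary 1.** *Given a $1$-oracle, for every $\rho<g(s)$ there is a randomized feasibility test with ratio $\rho$ at speed $s$, whose expected running time is polynomial in the input size and $1/q_{\min}$. Such testing is UG-hard, even on tame classes and with $1/q_{\min}$ polynomially bounded, in each of the following cases:*

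1. *resources may have several units, and $\rho>g(s)$;*
2. *capacities are unit, $s=1$, and $\rho>1-e^{-2}$;*
3. *capacities are unit, and $\rho>g(s+s_0)$.*

*Proof.* The first claim is Theorem 2. For hardness, apply the test to $q_n=(1-\epsilon)r_n$ in an instance of $\mathrm{Gap}(s,\epsilon,\rho')$. The test accepts Yes systems. In a No system, Lemma 1 shows that the entries of any vector feasible at speed $s$ sum to at most $\rho'\sum_nr_n$. So the test rejects whenever $\rho(1-\epsilon)>\rho'$. Theorems 4 and 5, with small $\epsilon$, give the three cases. ∎

The same bounds hold for policies. Here the time to converge must be limited, since a long-run average can hide an exponential computation in its transient. Say that a policy *efficiently attains* ratio $\rho$ at speed $s$ if the following holds for i.i.d. traffic and every $q$ that is feasible at speed $1$. Its first $K$ frames can be simulated in time polynomial in the input size and $K$, given a $1$-oracle. Moreover, once $K$ exceeds a fixed polynomial in the input size and $1/q_{\min}$, each task $n$ completes in expectation at least $\rho q_nK$ jobs in these frames.

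By (4), Largest Discounted Debt First efficiently attains every $\rho<g(s)$. Conversely, suppose that a policy efficiently attains a ratio covered by one of the three cases of Corollary 1. Polynomially many simulations estimate its expected total number of completions well enough to distinguish Yes systems from No systems. This would solve a UG-hard problem in randomized polynomial time.

Finally, $g(s)=1-\delta$ when $s=\ln(1+\ln(1/\delta))$. This is the threshold speed for recovering a fraction $1-\delta$ of the feasible region with multi-unit resources. With unit capacities, the threshold speed is smaller by at most $s_0$.

## VI. Conclusions

We have studied the feasibility and scheduling problems of Hou and Singh for general real-time SPNs with exponential processing times. When resources may have several units and maximum-weight sets can be computed, a deterministic policy approaches a fraction $1-\exp(1-e^s)$ of the feasible region at speed $s$, and every larger fraction is UG-hard. At speed one, an efficient policy thus loses exactly as much against the best online policy, in the worst case, as the best online policy loses in processed work against a scheduler that knows all processing times.

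For unit capacities, we have determined the required speed up to an additive constant. The exact threshold at speed one remains open in that case. It lies between $1-e^{1-e}$ and $1-e^{-2}$.
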